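# A Short Convergence Proof for Distributed Learning with FSK-Based Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this study, we give a short, self-contained proof of the theorem of Şahin, Everette, and Hoque on the convergence of federated edge learning (FEEL) with frequency-shift keying (FSK)-based majority vote (MV). The proof follows the mean of the detected vote instead of its error probability. This mean is a fixed multiple of the average transmitted vote, which reduces the analysis to a single device. The vote of one device is then controlled by integrating one convexity inequality. The binomial law of the vote count, the density of the energy difference, and Gauss's inequality with its two regimes are no longer needed. We obtain the full theorem, with the coefficient of the gradient noise lowered from $2\sqrt2/3$ to $1/2$ and without independence among the local gradients.

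## I. Introduction

Over-the-air computation lets an edge server (ES) aggregate the updates of many edge devices (EDs) from simultaneous transmissions. FSK-based MV (FSK-MV), introduced by Şahin, Everette, and Hoque [1], does this without channel state information. Each ED reports the sign of a stochastic gradient by activating one of two subcarriers, and the ES selects the subcarrier with more energy. Because of fading, this decision can differ from the true majority even when there is no noise. The main theorem of [1] states that training nevertheless converges at the rate $1/\sqrt N$ over $N$ rounds for a non-convex loss.

In the literature, this rate is obtained by adapting the analysis of sign stochastic gradient descent (signSGD) in [2]. In [1] and [3], the number of correct votes is modeled as a binomial variable. The density of the energy difference is integrated for each value of this variable, and the results are summed with binomial weights. The error probability of a single vote is then imported from [2], where it is derived from Gauss's inequality. In [4], the error probability of the detector appears as a special case of a binomial formula that allows absent voters. In the recent work [5], the bound of [1] is derived for optical links, again with a binomial count and the two-regime estimate of [2]. Outside the wireless setting, sign methods are analyzed in [6] by weighting each gradient coordinate with its expected sign, a viewpoint that we adopt. For unimodal noise, [6] also relies on Gauss's inequality, and [7] relies on a generalization of it.

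In this study, we prove the theorem from two elementary lemmas, one for the transmitter and one for the receiver, followed by the standard descent argument of [2]. Neither lemma is new as a fact of probability. The first is a form of the first-moment tail bound for unimodal laws [8], [9], and our proof of it is close to Huber's smoothing argument [10]. The second is the textbook comparison of two exponential variables, an equivalent form of which appears in [1]. Our contribution is to show that these two facts and linearity of expectation suffice. Both lemmas are proved below, and no result of the cited papers is used.

*Notation:* $\mathbb E[\cdot]$ and $\mathbb P[\cdot]$ stand for expectation and probability. The function $\operatorname{sign}(\cdot)$ takes values in $\{-1,1\}$, with a fair coin deciding its value at zero. We write $\mathcal{CN}(0,s^2)$ for the circularly symmetric complex Gaussian law with variance $s^2$.

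## II. System Model

We recall the parts of the model in [1] that enter the theorem.

### A. Scenario

There are $K$ EDs, placed uniformly in an annulus around the ES with radii $R_{\min}<R_{\max}$. The $k$th ED, at distance $d_k$, is received with power $P_k=(d_k/R_{\rm ref})^{-\alpha_{\rm eff}}$. Here $R_{\rm ref}\le R_{\min}$ is a reference distance, and $\alpha_{\rm eff}\ge0$ is the path loss exponent that remains after power control. The mean received power is

$$
\lambda\triangleq\mathbb E[P_k]=\frac{2R_{\rm ref}^{\alpha_{\rm eff}}}{R_{\max}^2-R_{\min}^2}\int_{R_{\min}}^{R_{\max}}x^{1-\alpha_{\rm eff}}\,dx\in(0,1],
\tag{1}
$$

which is the parameter $\lambda$ of [1].

### B. Signal Model

In a given round, the $k$th ED holds a vote $\bar g_{k,i}\in\{-1,1\}$ for each coordinate $i\in\{1,\dots,q\}$. Two subcarriers, labeled $+$ and $-$, are reserved for this coordinate, and each ED transmits on the one that matches its vote. The ES observes

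$$
r_i^{\pm}=\sum_{k:\ \bar g_{k,i}=\pm1}\sqrt{E_{\rm s}P_k}\,h_{k,i}^{\pm}s_{k,i}+z_i^{\pm},
\tag{2}
$$

where $E_{\rm s}$ is the symbol energy and $s_{k,i}$ is a randomization symbol of modulus one. The fading coefficients $h^\pm_{k,i}\sim\mathcal{CN}(0,1)$ are independent across the EDs, and $z_i^\pm\sim\mathcal{CN}(0,\sigma_{\rm n}^2)$ are independent noise samples. The ES measures the energies $e_i^\pm=|r_i^\pm|^2$ and outputs $v_i=\operatorname{sign}(e_i^+-e_i^-)$.

Suppose that $K_i^+$ EDs vote for $1$ and the other $K_i^-$ vote for $-1$. The terms in (2) are centered and uncorrelated, so the mean energies are

$$
\mu_i^{\pm}=E_{\rm s}\lambda K_i^{\pm}+\sigma_{\rm n}^2 .
\tag{3}
$$

### C. Learning Model

The goal is to minimize a differentiable loss $F:\mathbb R^q\to\mathbb R$, starting from a fixed $\mathbf w^{(0)}$. Let $\mathbf g^{(n)}=\nabla F(\mathbf w^{(n)})$. In round $n$, the $k$th ED computes an estimate $\tilde{\mathbf g}_k^{(n)}$ of $\mathbf g^{(n)}$ from a batch of size $n_{\rm b}$ and votes $\bar g_{k,i}=\operatorname{sign}(\tilde g^{(n)}_{k,i})$. The detected votes form the vector $\mathbf v^{(n)}\in\{-1,1\}^q$, and the update with learning rate $\eta$ is

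$$
\mathbf w^{(n+1)}=\mathbf w^{(n)}-\eta\mathbf v^{(n)} .
\tag{4}
$$

## III. FSK-Based Majority Vote in Expectation

### A. Edge Device - Mean of a Transmitted Vote

A law is unimodal if its distribution function is convex to the left of some point, called a mode, and concave to the right of it. An atom at the mode is allowed. For a symmetric unimodal law, the center of symmetry is a mode.

**Lemma 1.** Let $X$ be unimodal and symmetric around its mean $g$. Then

$$
g\,\mathbb E[\operatorname{sign}(X)]\ \ge\ |g|-\tfrac12\,\mathbb E|X-g| .
\tag{5}
$$

*Proof:* The claim is trivial for $g=0$ and unchanged under $X\mapsto-X$, so let $g>0$. The distribution function $\Phi(x)=\mathbb P[X\le x]$ is convex on $(-\infty,g)$. Hence $2\Phi(0)\le\Phi(x)+\Phi(-x)$ for $0\le x<g$. Integrating over this interval gives

$$
2g\,\Phi(0)\le\int_{-\infty}^{g}\Phi(x)\,dx=\mathbb E[\max(g-X,0)]=\tfrac12\,\mathbb E|X-g| .
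$$

Since $\mathbb E[\operatorname{sign}(X)]\ge1-2\Phi(0)$, (5) follows. ∎

### B. Edge Server - Mean of the Detected Vote

**Lemma 2.** Let $e^+$ and $e^-$ be independent exponential variables with means $\mu^+$ and $\mu^-$. Then

$$
\mathbb E[\operatorname{sign}(e^+-e^-)]=\frac{\mu^+-\mu^-}{\mu^++\mu^-}.
$$

*Proof:* Conditioning on $e^-$ gives $\mathbb P[e^+>e^-]=\mathbb E[\exp(-e^-/\mu^+)]=\mu^+/(\mu^++\mu^-)$. Subtract the complementary probability. ∎

The formula is trivially valid when exactly one of the means is zero, as can happen in a noiseless channel.

Every ED activates exactly one of the two subcarriers, so the sum of the means in (3) does not depend on the votes. The ratio in Lemma 2 is therefore *linear* in the votes:

$$
\frac{\mu_i^+-\mu_i^-}{\mu_i^++\mu_i^-}=\frac{E_{\rm s}\lambda(K_i^+-K_i^-)}{E_{\rm s}\lambda K+2\sigma_{\rm n}^2}=\frac{\theta}{K}\sum_{k=1}^K\bar g_{k,i},
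\tag{6}
$$

where $\theta\triangleq(1+\frac{2}{\xi K})^{-1}$ and $\xi\triangleq E_{\rm s}\lambda/\sigma_{\rm n}^2$. In distribution, the detector copies the vote of a uniformly chosen ED with probability $\theta$ and tosses a fair coin otherwise. This is why a bound for one ED is enough.

### C. Convergence in Fading Channel

We work under the following hypotheses of [1].

**Assumption 1** (Bounded loss function). The loss is bounded below by a constant $F^*$.

**Assumption 2** (Smoothness). There is a vector $\mathbf L=[L_1,\dots,L_q]^{\rm T}$ with non-negative entries such that, for all $\mathbf w$ and $\mathbf w'$,

$$
F(\mathbf w')\le F(\mathbf w)+\nabla F(\mathbf w)^{\rm T}(\mathbf w'-\mathbf w)+\frac12\sum_{i=1}^qL_i(w_i'-w_i)^2 .
$$

**Assumption 3** (Variance bound). Given $\mathbf w^{(n)}$, each $\tilde g_{k,i}^{(n)}$ has mean $g_i^{(n)}$ and variance at most $\sigma_i^2/n_{\rm b}$, where $\boldsymbol\sigma=[\sigma_1,\dots,\sigma_q]^{\rm T}$ is fixed and non-negative.

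**Assumption 4** (Unimodal, symmetric gradient noise). Given $\mathbf w^{(n)}$, each $\tilde g_{k,i}^{(n)}$ is unimodal and symmetric around $g_i^{(n)}$.

**Assumption 5** (Exponential energies). Given $\mathbf w^{(n)}$ and $K_i^+$, the energies $e_i^+$ and $e_i^-$ are independent exponential variables with the means in (3).

Assumption 2 is the upper half of the two-sided condition in [1], with the misprinted sign of the linear term corrected as in [2], [3]. Assumption 5 is made in the text preceding Theorem 1 of [1]. The independence of the two energies is implicit there, where it is used to write the density of their difference. In [1], the local gradients are also assumed to be independent, which we do not require.

**Theorem 1.** Let Assumptions 1–5 hold, let $\gamma$ be a positive integer, and set $n_{\rm b}=N/\gamma$ and $\eta=1/\sqrt{\|\mathbf L\|_1n_{\rm b}}$. Then

$$
\mathbb E\left[\frac1N\sum_{n=0}^{N-1}\|\mathbf g^{(n)}\|_1\right]\le\frac1{\sqrt N}\left(a\sqrt{\|\mathbf L\|_1}\Big(F(\mathbf w^{(0)})-F^*+\frac\gamma2\Big)+\frac12\sqrt\gamma\,\|\boldsymbol\sigma\|_1\right),
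\tag{7}
$$

where $a=(1+\frac2{\xi K})\frac1{\sqrt\gamma}$, $\xi=E_{\rm s}\lambda/\sigma_{\rm n}^2$, and $\lambda$ is given by (1).

The appendix derives (7) from the two lemmas.

We draw three conclusions from the theorem and its proof:

1. Theorem 1 of [1] is (7) with $2\sqrt2/3$ in place of the last coefficient $1/2$. It therefore follows in full.
2. The channel enters only through $\theta$, which scales the mean step.
3. The variance is used only to obtain $\mathbb E|\tilde g_{k,i}-g_i|\le\sigma_i/\sqrt{n_{\rm b}}$. This weaker condition can replace the variance bound.

### D. Comparisons

*1) Averaging over the Votes:* In [1] and [3], the inner product $\mathbf g^{\rm T}\mathbf v$ is split according to the events of a wrong sign, and their probabilities are computed from a two-sided density and a binomial sum. The binomial model requires independent votes with a common success probability. With (6), the mean of $\mathbf g^{\rm T}\mathbf v$ is available directly, and the joint law of the votes never appears. The EDs may thus be dependent and have different noise distributions.

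*2) Bounding a Single Vote:* The proof in [1] rests on [2, Lemma D.1]. For $S=|g_i|\sqrt{n_{\rm b}}/\sigma_i$, that lemma bounds the probability of a wrong vote by $2/(9S^2)$ if $S>2/\sqrt3$, and by $1/2-S/(2\sqrt3)$ otherwise. A complete proof along this route must establish Gauss's inequality and then merge the two regimes into one bound proportional to $1/S$. Lemma 1 replaces both steps with a single integration.

The other familiar short route is Markov's inequality, as in [2, Theorem 1]. It gives the coefficient $2$, or $1$ when symmetry is used. Both exceed $2\sqrt2/3$, so neither recovers the theorem. On the other hand, optimizing the two regimes above gives $\sqrt3/4$, slightly below our $1/2$. The advantage of Lemma 1 over Gauss's inequality is thus its simplicity.

*3) Unequal Received Powers:* In Rayleigh fading, Assumption 5 is exact under ideal power control. Otherwise, it is an approximation that [1] motivates by the central limit theorem. Our argument can also be applied to (2) without it.

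Fix the locations of the EDs, and let Assumptions 1–4 hold for these locations. Let the fading and noise in each round be independent of the current model, the votes, and the randomization symbols. Given these three, $r_i^+$ and $r_i^-$ are circularly symmetric Gaussian, and they are independent because they involve disjoint sets of EDs. Their energies are therefore independent exponential variables with means $E_{\rm s}\sum_{k:\,\bar g_{k,i}=\pm1}P_k+\sigma_{\rm n}^2$. By Lemma 2, the conditional mean of $v_i$ is

$$
\frac{E_{\rm s}\bar PK}{E_{\rm s}\bar PK+2\sigma_{\rm n}^2}\ \sum_{k=1}^K\frac{P_k}{K\bar P}\,\bar g_{k,i},\qquad \bar P\triangleq\frac1K\sum_{k=1}^KP_k .
$$

The appendix uses only that the weights $1/K$ in (6) are fixed, non-negative, and sum to one. Hence (7) holds without Assumption 5 for every fixed deployment, with $\lambda$ replaced by $\bar P$.

## IV. Numerical Results

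To see how much Lemma 1 gives away, let $X=g+Z$, where $Z$ is symmetric with unit variance. Table I lists the loss $g-g\,\mathbb E[\operatorname{sign}(X)]$ for three noise laws, together with its supremum over all $g>0$. These values are not used in the proof.

**Table I.** Loss of a single vote.

| Law of $Z$ | Loss | Supremum | Bound in Lemma 1 |
|---|---|---|---|
| Uniform | $g(1-g/\sqrt3)$ for $g\le\sqrt3$ | $\sqrt3/4\approx0.433$ | $\sqrt3/4\approx0.433$ |
| Laplace | $g\exp(-\sqrt2g)$ | $1/(\sqrt2\,\mathrm e)\approx0.260$ | $1/(2\sqrt2)\approx0.354$ |
| Equiprobable $\pm1$ | $g$ for $g<1$ | $1$ | not applicable |

The first row shows that (5) can hold with equality. The last row shows that, without unimodality, the loss of a single vote can exceed $2\sqrt2/3\approx0.943$.

## V. Concluding Remarks

In this study, we show that the convergence of FSK-MV follows from two facts about means. The energy detector is linear in the votes on average, and a single vote loses at most half of the mean absolute gradient noise. The resulting proof needs neither the law of the vote count nor an external tail inequality. It gives the theorem of [1] with a smaller constant and also covers dependent local gradients and unequal received powers. As in [1], every local gradient must be unbiased for the global one, so location-dependent data remain outside the theorem.

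## Appendix: Proof of Theorem 1

Each $\mathbf w^{(n)}$ takes finitely many values, so all expectations below are finite. Fix a round $n$, write $\mathbb E_n$ for the expectation given $\mathbf w^{(n)}$, and omit the round index on coordinates.

By Assumption 5, Lemma 2, and (6), the mean of $v_i$ given $\mathbf w^{(n)}$ and $K_i^+$ is $\frac\theta K\sum_k\bar g_{k,i}$. By Assumption 3 and the Cauchy–Schwarz inequality, $\mathbb E_n|\tilde g_{k,i}-g_i|\le\sigma_i/\sqrt{n_{\rm b}}$. Lemma 1 applies by Assumption 4 and gives

$$
g_i\,\mathbb E_n[v_i]=\frac\theta K\sum_{k=1}^Kg_i\,\mathbb E_n[\operatorname{sign}(\tilde g_{k,i})]\ \ge\ \theta\left(|g_i|-\frac{\sigma_i}{2\sqrt{n_{\rm b}}}\right).
\tag{8}
$$

Since $v_i^2=1$, Assumption 2 and (4) give

$$
\sum_{i=1}^q g_iv_i\le\frac{F(\mathbf w^{(n)})-F(\mathbf w^{(n+1)})}{\eta}+\frac\eta2\|\mathbf L\|_1 .
\tag{9}
$$

Take expectations in (9), bound the left side from below by (8), and average over $n=0,\dots,N-1$. The loss values telescope and $F(\mathbf w^{(N)})\ge F^*$, so

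$$
\mathbb E\left[\frac1N\sum_{n=0}^{N-1}\|\mathbf g^{(n)}\|_1\right]\le\frac{F(\mathbf w^{(0)})-F^*+\frac12N\eta^2\|\mathbf L\|_1}{\theta\eta N}+\frac{\|\boldsymbol\sigma\|_1}{2\sqrt{n_{\rm b}}} .
$$

For the stated parameters, $N\eta^2\|\mathbf L\|_1=\gamma$, $1/(\theta\eta N)=a\sqrt{\|\mathbf L\|_1/N}$, and $1/\sqrt{n_{\rm b}}=\sqrt{\gamma/N}$. This is (7). ∎
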